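\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathcal F}
\newcommand{\En}{\mathcal E}

\title{The $3/2$ threshold for stochastic recursive inclusions in two timescales, with an application to a nonconvex Lagrangian dual problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Two timescale stochastic approximation treats the slower iterate as frozen once the step sizes satisfy $b(n)/a(n)\to0$. We show that when the slower mean field is set-valued, the ratio that governs the long-run behavior is $b(n)/a(n)^{3/2}$. Our central result is an almost sure inequality, with the best possible constant, between the instability of the statistics of the faster iterate and the energy spent by the slower one. If $b(n)=o(a(n)^{3/2})$ and the faster dynamics is hyperbolic or of Lorenz type, it reduces the known limiting inclusions to averages over the SRB measures of attractors, for every selection from the mean field. If $b(n)\gg a(n)^{3/2}\sqrt{\log n}$, then under a controllability condition the slower iterate can cancel the effect of the noise and sustain any ergodic measure. We apply the results to the Lagrangian dual of a nonconvex quadratic program.
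\end{abstract}

\section{Introduction}

Borkar \cite{Bor97} analyzed two timescale stochastic approximation when the faster dynamics has one globally stable equilibrium for each value of the slower variable. Perkins and Leslie \cite{PL} allowed set-valued mean fields. Ramaswamy and Bhatnagar \cite{RB} replaced the equilibrium by an arbitrary globally attracting set $\lambda(y)$. For the recursion
\begin{equation}\label{rec}
\begin{split}
x_{n+1}&=x_n+a(n)\left[h(x_n,y_n)+M^1_{n+1}\right],\\
y_{n+1}&=y_n+b(n)\left[v_n+M^2_{n+1}\right],\qquad v_n\in g(x_n,y_n),
\end{split}
\end{equation}
they proved that $y_n$ tracks $\dot y\in G(y):=\overline{co}\bigcup_{x\in\lambda(y)}g(x,y)$. Yaji and Bhatnagar \cite{YB} added Markov noise.

The set $\lambda(y)$ contains every saddle and every unstable cycle of the faster flow, so $G(y)$ can be very large. For Lipschitz $g$, Borkar \cite{Bor25} replaced it by the averages of $g$ over all invariant measures, as Artstein and Vigodner \cite{AV} had done for differential equations. He asked for a principle that selects among these measures. The natural candidates are the Sinai--Ruelle--Bowen (SRB) measures of the attractors. Noise drives a single recursion away from unstable equilibria \cite{Pem}, and SRB measures describe zero-noise limits \cite{CY} and smooth fully coupled averaging \cite{Kif}.

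A set-valued $g$ creates an obstacle that these works do not face. The selection $v_n$ can react to arbitrarily small changes of $x_n$, so the slower iterate can act as a feedback controller. In one unit of the faster time, the noise moves $x_n$ by about $\sqrt{a(n)}$, while $y_n$ moves by about $b(n)/a(n)$. The two effects balance at $b(n)=a(n)^{3/2}$.

We determine how much this feedback can achieve. Let $\Delta(\mu)$ be the amount by which the entropy of an invariant measure $\mu$ falls short of its rate of volume expansion. Theorem~\ref{fast} states that almost surely every limiting occupation measure of the faster iterate satisfies
\[
\Delta(\mu)^3\le\tfrac12k^2\ell^2\En .
\]
Here $k$ is the dimension of $y$, $\ell$ is the size of $\partial_yh$ relative to the noise, and $\En$ is the time average of $\|b(n)v_n/a(n)^{3/2}\|^2$. Equality is attained (Theorem~\ref{equal}). The inequality gives a limiting inclusion that depends on $\limsup b(n)/a(n)^{3/2}$ (Theorem~\ref{slow}). In the other direction, above the threshold a suitable selection makes the noisy recursion follow a prescribed noise-free solution, however unstable (Theorem~\ref{track}).

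For $a(n)=n^{-\alpha}$ and $b(n)=n^{-\beta}$, the outcome is that SRB selection holds if $\beta>3\alpha/2$ and fails if $\beta<3\alpha/2$ (Theorem~\ref{main}). The familiar pair $n^{-2/3}$, $n^{-1}$ lies on the threshold.

Several ideas come from elsewhere. Stabilizing unstable orbits by small changes of a parameter is due to Ott, Grebogi and Yorke \cite{OGY}. Our inequality is a nonlinear, pathwise relative of the power bound for stabilizing a linear system over a noisy channel \cite{BMF}. Its proof uses the link between relative entropy and filtering error found by Duncan \cite{Dun}. Lemmas~\ref{vol} and~\ref{mom} adapt volume and entropy arguments of \cite{BR,You,CCE}. The exponent $3/2$ also occurs in rate estimates for strongly convex inner problems \cite{HWWY}, where no question of selection arises.

\section{Preliminaries and assumptions}

\subsection{Definitions and notations}

We write $z=(x,y)\in\R^d\times\R^k$ and $\hat h=(h,0)$. The flow of $\dot x=h(x,y)$ is $\varphi^y_t$, and that of $\hat h$ is $\Phi_t$. A compact invariant set is \emph{internally chain transitive} if any two of its points are joined by $(\epsilon,T)$-chains inside it, for all $\epsilon,T>0$; see \cite{Ben}.

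Let $\Lambda$ be a compact invariant set of $\varphi^y$. A \emph{dominated splitting} over $\Lambda$ is a continuous invariant splitting $\R^d=E\oplus F$, of constant dimensions, such that for some $C,c>0$,
\[
\|D\varphi^y_t|_{E(x)}\|\,\|(D\varphi^y_t|_{F(x)})^{-1}\|\le Ce^{-ct},\qquad x\in\Lambda,\ t\ge0 .
\]
We allow $E=\{0\}$. The \emph{entropy defect} of an invariant probability measure $\mu$ on $\Lambda$ is
\[
\Delta_F(\mu)=\int\log\big|\det D\varphi^y_1|_{F}\big|\,d\mu-\mathrm{Ent}(\mu),
\]
where $\mathrm{Ent}(\mu)$ is the Kolmogorov--Sinai entropy for $\varphi_1^y$. For an equilibrium with unstable space $F$, the defect is the sum of the real parts of the unstable eigenvalues.

Put $t(n)=\sum_{i<n}a(i)$. A \emph{window} is a set of integers $I=[n,m)$. Its length, occupation measure and energy are
\[
|I|=\sum_{i\in I}a(i),\qquad \nu_I=\frac1{|I|}\sum_{i\in I}a(i)\delta_{x_i},\qquad \En(I)=\sum_{i\in I}\frac{b(i)^2}{a(i)^2}\|v_i\|^2 .
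\]
Windows $I_j=[n_j,m_j)$ \emph{converge to} $(y,\Lambda,\mu)$ if $n_j\to\infty$ and
\[
|I_j|/\log m_j\to\infty,\qquad \max_{i\in I_j}\mathrm{dist}(z_i,\Lambda\times\{y\})\to0,\qquad \nu_{I_j}\to\mu\ \text{ weakly}.
\]
Finally, $\int g(x,y)\,\mu(dx)$ is the set of integrals of measurable selections, and $|g(z)|=\max_{v\in g(z)}\|v\|$.

\subsection{Assumptions}

\begin{itemize}
\item[(A1)] $h$ is $C^2$. The map $g$ is locally bounded, has a closed graph, and has nonempty compact convex values.
\item[(A2)] The step sizes are positive. For some $\alpha\in(1/2,1)$, $n^\alpha a(n)$ has a finite positive limit, and $a(n+1)/a(n)=1+O(1/n)$. The ratio $b(n)/a(n)$ decreases to $0$, and $\sum b(n)=\infty$.
\item[(A3)] $(z_n,v_n)$ is adapted to a filtration $(\F_n)$ for which $M^1,M^2$ are martingale differences. Their conditional fourth moments are at most a locally bounded function of $z_n$. Moreover $\E[M^1_{n+1}(M^1_{n+1})^T|\F_n]=\Gamma(z_n)$, with $\Gamma$ continuous and positive definite.
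\item[(A4)] $\sup_n\|z_n\|<\infty$.
\end{itemize}
We do not need (A4) to have probability one: ``almost surely'' will mean for almost every path that satisfies it. The noise need not have a density, and $v_n$ may depend on the whole past. We set
\[
B(z)=\Gamma(z)^{-1/2}\partial_yh(z),\qquad \ell(\Lambda,y)=\max_{x\in\Lambda}\|B(x,y)\|,
\]
with the operator norm. The last assumption is used only in Theorem~\ref{main}.
\begin{itemize}
\item[(A5)] For each $y$, every internally chain transitive set of $\varphi^y$ lies in a hyperbolic basic set or in a singular hyperbolic attractor.
\end{itemize}
Basic sets are as in \cite{BR}, and include hyperbolic equilibria and cycles. A singular hyperbolic attractor, such as the Lorenz attractor, is a transitive attracting set with hyperbolic equilibria and a dominated splitting $E^s\oplus E^{cu}$, where $E^s$ is uniformly contracted and areas in $E^{cu}$ are uniformly expanded.

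\section{Proof of convergence}

The series $\sum a(n)M^1_{n+1}$ and $\sum b(n)M^2_{n+1}$ converge almost surely. Hence $(z_n)$, with the clock $t(n)$, is an asymptotic pseudotrajectory of $\Phi$ \cite{Ben}. In particular, if windows converge to $(y,\Lambda,\mu)$, then $\mu$ is $\varphi^y$-invariant.

We first localize. Fix $\theta\in(1/4,\alpha/2)$ and integers $R,n_1$. Outside the ball of radius $R+1$, modify $h$ to have compact support and $\Gamma$ to be constant near infinity. Follow (\ref{rec}) until the first $n\ge n_1$ at which $\|z_n\|>R$ or $\|M^1_{n+1}\|+\|M^2_{n+1}\|>n^\theta$. If $\|z_n\|\le R$ at that time, make this step with zero noise. In all remaining steps take $v_n=0$ and $M^2_{n+1}=0$, and let $M^1_{n+1}$ be $\Gamma(z_n)^{1/2}$ times a vector of independent random signs.

Since $\sum n^{-4\theta}<\infty$, almost every bounded path is unchanged when $R$ and $n_1$ are large. The proof of Theorem~\ref{fast} does not use $g$. Up to the end of that proof we may therefore work with the modified recursion, for which
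\begin{equation}\label{trunc}
M^1_{n+1}=\Gamma(z_n)^{1/2}\eta'_{n+1}+O(n^{-3/4}),\qquad M^2_{n+1}=\zeta_{n+1}+O(n^{-3/4}).
\end{equation}
The $O$ terms are the conditional means. Append $k$ independent signs to $\eta'_{n+1}$ to obtain $\eta_{n+1}\in\R^{d+k}$. All auxiliary signs are added to the filtration. Then $\eta$ and $\zeta$ are martingale differences of size $O(n^\theta)$ with bounded conditional fourth moments, and
\begin{equation}\label{cov}
\E[\eta_{n+1}\eta_{n+1}^T|\F_n]=\mathrm{Id}+O(n^{-1/2}).
\end{equation}

Let $D_{i+1}$ be scalar martingale differences with $|D_{i+1}|\le1$, and let $0<s\le1$. Then $\exp(s\sum D_{i+1}-s^2\sum\E[D_{i+1}^2|\F_i])$ is a supermartingale. So with probability at least $1-n^{-2}$, all partial sums satisfy
\begin{equation}\label{bern}
\sum D_{i+1}\le s\sum\E[D_{i+1}^2|\F_i]+\frac2s\log n .
\end{equation}

The first four lemmas concern processes without feedback. Given a starting index $n$, put $r=\sqrt{a(n)}$. For $0\le t(i)-t(n)\le\log^2n$, (A2) gives
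\[
a(i)/r^2=1+O(n^{\alpha-1}\log^2n).
\]
Fix a continuous positive definite $(d+k)\times(d+k)$ matrix function $\Sigma$ on $\R^{d+k}$ that is constant near infinity. A \emph{free family} consists, for each large $n$, of an adapted process on some filtered probability space which on this range of $i$ satisfies
\[
Z_{i+1}=Z_i+a(i)[\hat h(Z_i)+W_{i+1}],
\]
\begin{equation}\label{free}
r\|W_{i+1}\|+r^{-1}\big\|\E[W_{i+1}|\F_i]\big\|+\big\|\E[W_{i+1}W_{i+1}^T|\F_i]-\Sigma(Z_i)\big\|\le\epsilon_n .
\end{equation}
Here $\epsilon_n\to0$ is deterministic. We write $Z(s)=Z_i$ for $t(i)\le t(n)+s<t(i+1)$. All times $s$ below lie in $[0,\log^2n]$.

\begin{lemma}\label{clt}
Fix $N\ge1$. For a free family, let $\xi=(Z(s+N)-\Phi_N(Z(s)))/r$. Conditionally on the past at time $s$, each moment of $\xi$ is uniformly bounded. The conditional law of $\xi$ is within Prokhorov distance $o(1)$ of the centered Gaussian law with covariance $\Sigma_N(Z(s))$, where
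\[
\Sigma_N(z)=\int_0^ND\Phi_{N-t}(\Phi_tz)\,\Sigma(\Phi_tz)\,D\Phi_{N-t}(\Phi_tz)^T\,dt .
\]
The $o(1)$ is uniform in $s$ and for $Z(s)$ in a compact set.
\end{lemma}

\begin{proof}
Let $i_0$ be the index of time $s$. Put $\bar z_i=\Phi_{t(i)-t(i_0)}(Z_{i_0})$ and $X_i=(Z_i-\bar z_i)/r$, and let $W^\circ_{i+1}$ be the centered noise. Then
\[
X_{i+1}=X_i+a(i)D\hat h(\bar z_i)X_i+\frac{a(i)}rW^\circ_{i+1}+a(i)\,O\big(\epsilon_n+r+\min\{\|X_i\|,r\|X_i\|^2\}\big).
\]
Over a time $N$, the martingale $\sum a(i)W^\circ_{i+1}/r$ has increments $O(\epsilon_n)$ and bounded predictable variation. By the supermartingale above, its maximum has exponential tails. Gronwall's inequality now bounds every moment of $\max_i\|X_i\|$, so the last term contributes $o(1)$ in $L^1$.

By variation of constants, $\xi=\sum a(i)\Pi_iW^\circ_{i+1}/r+o(1)$ in probability. The matrices $\Pi_i$ are $\F_{i_0}$-measurable and uniformly close to $D\Phi_{N-t(i)+t(i_0)}(\bar z_i)$. This martingale has vanishing increments, and its predictable covariance is $\Sigma_N(Z(s))+o(1)$ in probability. The martingale central limit theorem therefore applies. It applies along any sequence of starting times, and after conditioning on any $\F_{i_0}$-events of positive probability on which the starting points converge. This gives the uniformity.
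\end{proof}

In Lemmas~\ref{vol}--\ref{feed} we fix $y^\circ$, a compact invariant set $\Lambda$ of $\varphi=\varphi^{y^\circ}$, and a dominated splitting $E\oplus F$ over it. We write $\hat p=(p,y^\circ)$, $\hat\Lambda=\Lambda\times\{y^\circ\}$ and $J(p)=|\det D\varphi_N|_{F(p)}|$. The integer $N$ is so large that the product in the definition of domination is at most $1/4$ at $t=N$.

\begin{lemma}\label{vol}
There are $\delta_0,C>0$, depending on $N$, with the following property. Let $p_0,\dots,p_m\in\Lambda$ satisfy $\|\varphi_N(p_j)-p_{j+1}\|\le\delta_0$. Let $O_j$ be balls of radius at most $\delta_0$ about $p_j$, and let $f_j:O_j\to\R^d$ be $C^1$ with $\|Df_j-D\varphi_N(p_j)\|\le\delta_0$. Then the set of $x_0$ whose orbit $x_{j+1}=f_j(x_j)$ satisfies $x_j\in O_j$ for all $j\le m$ has volume at most $C\prod_{j<m}(2/J(p_j))$.
\end{lemma}

\begin{proof}
Here $o(1)$ refers to $\delta_0\to0$. Let $w_j=w^E_j+w^F_j$ be the difference of two such orbits, split at $p_j$. Let $T_j$ be $D\varphi_N|_{F(p_j)}$ followed by the projection onto $F(p_{j+1})$ along $E(p_{j+1})$. Continuity of the splitting gives $|\det T_j|=(1+o(1))J(p_j)$ and
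\[
\|w^F_{j+1}-T_jw^F_j\|\le o(1)\|w_j\|,\qquad \|w^E_{j+1}\|\le\|D\varphi_N|_{E(p_j)}\|\,\|w^E_j\|+o(1)\|w_j\|.
\]
By domination, the inequality $\|w^E_j\|\le\|w^F_j\|$ passes from $j$ to $j+1$. It also implies $\|w_j^F\|\le(1+o(1))\|T_j^{-1}w^F_{j+1}\|$.

Slice the set of starting points by a plane parallel to $F(p_0)$. Let $Y_j\subset F(p_j)$ be the projection of the $j$th image of the slice. Within a slice $w_0^E=0$, so $Y_j$ is a $(1+o(1))$-Lipschitz image of $T_j^{-1}Y_{j+1}$. Hence $\mathrm{vol}(Y_j)\le2\,\mathrm{vol}(Y_{j+1})/J(p_j)$. Since $Y_m$ is uniformly bounded, Fubini's theorem gives the result.
\end{proof}

\begin{lemma}\label{itin}
Consider a free family. There is $C_0$ independent of $N$, and there are $\delta,C>0$ depending on $N$, such that the following holds for large $n$. If $p_0,\dots,p_m\in\Lambda$ and $\|\varphi_N(p_j)-p_{j+1}\|\le\delta$ for $j<m$, then
\[
\PP\big(\|Z(s+jN)-\hat p_j\|\le\delta\text{ for }0\le j\le m\big)\le Cr^{-(d+k)}\prod_{j<m}\frac{C_0}{J(p_j)} .
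\]
\end{lemma}

\begin{proof}
Call the probability $P_0$, and let $c$ be the volume of the unit ball of $\R^{d+k}$. For $r\le\delta$, Fubini's theorem gives
\begin{equation}\label{fub}
(cr^{d+k})^{m+1}P_0\le\int\PP\big(\|Z(s+jN)-q_j\|\le r\text{ for all }j\big)\,dq_0\cdots dq_m ,
\end{equation}
where the integral is over $\|q_j-\hat p_j\|\le2\delta$.

Put $w_j=(q_{j+1}-\Phi_N(q_j))/r$ and $A_j=D\Phi_N(\hat p_j)$. Suppose that $Z(s+jN)=q_j+ru$ with $\|u\|\le1$. For small $\delta$ and large $n$, the next condition in (\ref{fub}) forces $\|\xi+A_ju-w_j\|\le2$, with $\xi$ as in Lemma~\ref{clt}. Fix $\epsilon\in(0,1)$. By that lemma, for small $\delta$ and large $n$, this has conditional probability at most $\psi_j(w_j)$, where
\[
\psi_j(w)=\sup_{\|u\|\le1}\PP\big(\|\Sigma_N(\hat p_j)^{1/2}\chi+A_ju-w\|\le3\big)+\min\{\epsilon,C_N(1+\|w\|)^{-d-k-1}\}
\]
and $\chi$ is a standard Gaussian vector. Choose $\epsilon$ so that the second term has integral at most $1$.

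The part $0\le t\le1$ of the integral defining $\Sigma_N$ shows that $A_jA_j^T\le c_1^2\Sigma_N(\hat p_j)$, with $c_1$ independent of $N$. So $A_ju=\Sigma_N(\hat p_j)^{1/2}u'$ with $\|u'\|\le c_1$. Writing $\phi$ for the density of $\chi$, we get
\[
\int\psi_j\le3^{d+k}c\int\sup_{\|u'\|\le c_1}\phi(w-u')\,dw+1=:C_1 ,
\]
which is independent of $N$.

The integrand in (\ref{fub}) is at most $\prod_{j<m}\psi_j(w_j)$. Change variables to $(q_0,w_0,\dots,w_{m-1})$, which gives a factor $r^{(d+k)m}$. Fix the $w_j$ and the $y$-component of $q_0$. This fixes the $y$-component of every $q_j$. The $x$-components then form an orbit of maps $\varphi^y_N+\text{constant}$, with $\|y-y^\circ\|\le2\delta$. For small $\delta$, Lemma~\ref{vol} bounds the volume of the admissible $x$-components of $q_0$. Integrating the other variables proves the claim with $C_0=2C_1/c$.
\end{proof}

\begin{lemma}\label{mom}
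Let $\mu$ be an invariant probability measure on $\Lambda$ and let $\epsilon>0$. There are a compact neighborhood $U'$ of $\hat\Lambda$ and a bounded continuous function $\Psi$, with $\int\Psi(\hat p)\,\mu(dp)>\Delta_F(\mu)-\epsilon$, such that the following holds. For every free family, every $K>0$ and all large $n$, with $T=K\log n$,
\[
\E\Big[\exp\Big(\int_0^T\Psi(Z(s))\,ds\Big);\ Z([0,T])\subset U'\Big]\le n^{d+k}.
\]
\end{lemma}

\begin{proof}
Choose $N$ with $(\log C_0+4)/N<\epsilon$, and take $\delta$ from Lemma~\ref{itin}. These constants depend on the family only through $\Sigma$. Choose $\delta'$ so that $(\mathrm{Lip}\,\Phi_N+2)\delta'\le\delta$ and $\log J$ varies by at most $1$ over distances $\delta'$.

Partition $\Lambda$ into finitely many Borel sets of diameter less than $\delta'$, and mark a point in each. For a word $\mathbf p=(p_0,\dots,p_{L-1})$ of marked points, let $\mu[\mathbf p]$ be the measure of the set of points with this itinerary under $\varphi_N$. Choose $L$ so that
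\[
-\sum_{\mathbf p}\mu[\mathbf p]\log\mu[\mathbf p]\le L(N\,\mathrm{Ent}(\mu)+1).
\]
Let $\pi$ be the average of $\mu[\cdot]$ and the uniform law on words. Define
\[
\Psi_0(z)=\max\Big\{\log\pi(\mathbf p)+\sum_{j<L}\log\frac{J(p_j)}{C_0}\ :\ \|\Phi_{jN}z-\hat p_j\|<\delta'\text{ for all }j<L\Big\}.
\]
This function is finite and lower semicontinuous on a compact neighborhood $U'$ of $\hat\Lambda$. Using the itinerary of each point of $\Lambda$ as a candidate word gives
\[
\int\Psi_0(\hat p)\,\mu(dp)\ge L(N\Delta_F(\mu)-\log C_0-3).
\]
So there is a bounded continuous $\Psi$ with $NL\Psi\le\Psi_0$ on $U'$ and with the required integral.

Let $l=\lfloor T/NL\rfloor$ and fix $s\in[0,NL)$. By the moment bounds of Lemma~\ref{clt}, outside an event of probability smaller than any power of $1/n$,
\[
\|Z(s+iNL+jN)-\Phi_{jN}Z(s+iNL)\|\le\delta'\qquad(i<l,\ j\le L).
\]
The exceptional event is negligible, since $e^{T\sup|\Psi|}$ is a power of $n$. Outside it, if $Z([0,T])\subset U'$, concatenate maximizing words $\mathbf p^i$ for the points $Z(s+iNL)$, $i<l$. The resulting sequence satisfies the hypothesis of Lemma~\ref{itin}, and the event of that lemma occurs. Summing over the possible words, the factors $J/C_0$ cancel except for the last, and
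\[
\E\Big[\exp\Big(NL\sum_{i<l}\Psi(Z(s+iNL))\Big);\ Z([0,T])\subset U'\Big]\le1+Cr^{-(d+k)}\sum_{\mathbf p^0,\dots,\mathbf p^{l-1}}\prod_{i<l}\pi(\mathbf p^i).
\]
The last sum equals $1$. Average over $s$ and apply Jensen's inequality. The interval $[lNL,T]$ costs a constant factor, and $r^{-(d+k)}=o(n^{d+k})$.
\end{proof}

We now return to the recursion with feedback. The next lemma is the main step. We estimate $y_n$ by a filter that observes the faster iterate, and change the measure so that the innovations of the filter become martingale differences. The pair formed by $x_n$ and the estimate is then free, and the cost of the change of measure is controlled by the energy.

Let $I(n)$ be the window of those $i\ge n$ with $t(i)\le t(n)+K\log n$.

\begin{lemma}\label{feed}
Let $\mu$ be an invariant probability measure on $\Lambda$, let $\ell>\ell(\Lambda,y^\circ)$, and let $\gamma,\epsilon>0$. There are an open set $U\supset\hat\Lambda$, an integer $K$, and a bounded continuous $\Psi$ with $\int\Psi(\hat p)\,\mu(dp)>\Delta_F(\mu)-\epsilon$, such that the following holds almost surely for all large $n$. If $z_i\in U$ for all $i\in I(n)$, then
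\begin{equation}\label{lin}
\sum_{i\in I(n)}a(i)\Psi(z_i)\le(1+\epsilon)\Big(\frac{k\gamma}3|I(n)|+\frac{2\ell^2}{3\gamma^2}\En(I(n))\Big)+\epsilon|I(n)| .
\end{equation}
\end{lemma}

\begin{proof}
On a compact neighborhood $U_0$ of $\hat\Lambda$ where $\|B\|<\ell$, define
\[
\bar B=\begin{pmatrix}B\\(\ell^2\mathrm{Id}-B^TB)^{1/2}\end{pmatrix},\qquad
S=\begin{pmatrix}\Gamma^{1/2}&0\\ \gamma\ell^{-2}B^T&\gamma\ell^{-2}(\ell^2\mathrm{Id}-B^TB)^{1/2}\end{pmatrix}.
\]
Then $\bar B^T\bar B=\ell^2\mathrm{Id}$, and $S$ is invertible. Choose $\Sigma$ equal to $SS^T$ on $U_0$, and take $\Psi,U'$ from Lemma~\ref{mom}. Let $U\supset\hat\Lambda$ be open, with closure in the interior of $U_0\cap U'$. Put $T=K\log n$. The constants $C$ below do not depend on $K$, provided $n$ is large in terms of $K$.

\emph{Step 1: the filter.} Put $\hat y_n=y_n$ and define
\[
e_i=\frac{y_i-\hat y_i}r,\qquad \hat\eta_{i+1}=\eta_{i+1}+r\bar B(z_i)e_i,\qquad \hat y_{i+1}=\hat y_i+a(i)\frac{\gamma}{\ell^2}\bar B(z_i)^T\hat\eta_{i+1}.
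\]
We run this up to the first index $\tau\ge n$ at which one of the following occurs:
\[
\tau\notin I(n),\qquad z_\tau\notin U,\qquad \|e_\tau\|>\log^2n,\qquad \En([n,\tau+1))>\log^2n .
\]
This is a stopping time. Let $Z_i=(x_i,\hat y_i)$ for $i\le\tau$. By Taylor's formula and (\ref{trunc}), for $i<\tau$,
\begin{equation}\label{hat}
Z_{i+1}=Z_i+a(i)\big[\hat h(Z_i)+S(z_i)\hat\eta_{i+1}+O(r^2\log^4n+n^{-3/4})\big].
\end{equation}
The $O$ term is $o(r)$. From $\tau$ on, continue $Z$ with noise $\Sigma(Z_i)^{1/2}$ times independent signs.

\emph{Step 2: the change of measure.} Put $D_{i+1}=r\langle\bar B(z_i)e_i,\eta_{i+1}\rangle$ for $i<\tau$. These are martingale differences of size $O(rn^\theta\log^2n)=o(1)$. Hence
\[
\frac{d\Q}{d\PP}=\prod_{n\le i<\tau}(1-D_{i+1})
\]
defines an equivalent probability measure. By (\ref{cov}), on $\{i<\tau\}$,
\[
\E_\Q[\hat\eta_{i+1}|\F_i]=r\big(\mathrm{Id}-\E[\eta_{i+1}\eta_{i+1}^T|\F_i]\big)\bar B(z_i)e_i=o(r),
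\]
and $\E_\Q[\hat\eta_{i+1}\hat\eta_{i+1}^T|\F_i]=\mathrm{Id}+o(1)$. Also $r\|\hat\eta_{i+1}\|$ and $\|Z_i-z_i\|$ tend to $0$ uniformly. So by (\ref{hat}), the processes $Z$ under the measures $\Q$ form a free family.

Apply Lemma~\ref{mom} under $\Q$, and then Markov's inequality under $\PP$. With $\PP$-probability at least $1-n^{-2}$,
\begin{equation}\label{markov}
Z([0,T])\subset U'\ \Longrightarrow\ \int_0^T\Psi(Z(s))\,ds\le\log\frac{d\PP}{d\Q}+(d+k+2)\log n .
\end{equation}

Let $R_m=\sum_{n\le i<m}a(i)\|e_i\|^2$. The variable $-\log(1-D_{i+1})$ has conditional mean $(\frac12+o(1))\ell^2a(i)\|e_i\|^2$ and conditional variance $O(a(i)\|e_i\|^2)$. Fix a small $\epsilon'>0$. By (\ref{bern}), with probability at least $1-n^{-2}$,
\begin{equation}\label{cost}
\log\frac{d\PP}{d\Q}\le\Big(\frac{\ell^2}2+\epsilon'\Big)R_\tau+C\log n .
\end{equation}

\emph{Step 3: the filtering error.} Put
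\[
u_i=\frac{b(i)v_i}{a(i)r},\qquad \omega_{i+1}=\frac{b(i)}{a(i)}\zeta_{i+1}-\frac\gamma{\ell^2}\bar B(z_i)^T\eta_{i+1}.
\]
For $i<\tau$ we have $\E[\|\omega_{i+1}\|^2|\F_i]=k\gamma^2/\ell^2+o(1)$ and
\[
e_{i+1}-e_i=a(i)\big(u_i-\gamma e_i+O(n^{-1/4})\big)+\frac{a(i)}r\omega_{i+1}.
\]
In what follows, sums run over $n\le i<m$, where $m\le\tau$. We have $\sum a(i)\|u_i\|^2=\En([n,m))+o(1)$. The squared norms of the drift increments of $e$ sum to $O(r^2\log^6n)$. Two applications of (\ref{bern}), the second using the fourth moments, show that with probability at least $1-2n^{-2}$, for all $m\le\tau$,
\[
2\sum\frac{a(i)}r\langle e_i,\omega_{i+1}\rangle\le\epsilon'R_m+C\log n,\qquad
\sum\frac{a(i)^2}{r^2}\|\omega_{i+1}\|^2\le\frac{k\gamma^2}{\ell^2}T+C\log n .
\]
Expand $\|e_{i+1}\|^2-\|e_i\|^2$ and sum. Using $2\langle e,u\rangle\le\frac\gamma2\|e\|^2+\frac2\gamma\|u\|^2$, we get
\begin{equation}\label{err}
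\|e_m\|^2+\Big(\frac{3\gamma}2-\epsilon'\Big)R_m\le\frac2\gamma\En([n,m))+\frac{k\gamma^2}{\ell^2}T+C\log n .
\end{equation}

\emph{Step 4: conclusion.} By the Borel--Cantelli lemma, (\ref{markov})--(\ref{err}) hold for all large $n$. Suppose that $z_i\in U$ throughout $I(n)$. If $\En(I(n))>\log^2n$, then (\ref{lin}) holds because $\Psi$ is bounded.

Otherwise (\ref{err}) gives $\|e_\tau\|=O(\log n)$, so $\tau$ is the first index after $I(n)$. Then $Z([0,T])\subset U'$, and the integral in (\ref{markov}) differs from the left side of (\ref{lin}) by $o(T)$. For small $\epsilon'$, the three inequalities give (\ref{lin}) with $C\log n$ in place of $\epsilon|I(n)|$. Take $K\ge C/\epsilon$.
\end{proof}

\subsection{Convergence in the faster timescale}

\begin{theorem}\label{fast}
Under (A1)--(A4) the following holds almost surely. Whenever windows $I_j$ converge to $(y,\Lambda,\mu)$ and $\En:=\liminf_j\En(I_j)/|I_j|$ is finite, every dominated splitting $E\oplus F$ over $\Lambda$ satisfies
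\begin{equation}\label{ineq}
\Delta_F(\mu)\le\Big(\tfrac12\,k^2\,\ell(\Lambda,y)^2\,\En\Big)^{1/3}.
\end{equation}
\end{theorem}

\begin{proof}
We first choose one null set for all $(y,\Lambda,F,\mu)$. The conclusion of Lemma~\ref{feed} has the following form: for all large $n$, if $z_i\in U$ on $I(n)$, then
\[
\sum_{i\in I(n)}a(i)\Psi(z_i)\le c|I(n)|+c'\En(I(n)).
\]
It remains true if we shrink $U$, decrease $\Psi$ on $U$, or increase $c$ and $c'$. With an arbitrarily small loss we may therefore take $U$ to be a finite union of rational balls, $\Psi$ a polynomial with rational coefficients, and $c,c'$ rational. There are countably many such tuples $(U,\Psi,c,c',K)$. We discard the exceptional sets of all those for which the statement holds almost surely.

Now let $I_j=[n_j,m_j)$ converge to $(y,\Lambda,\mu)$. For large $j$, the iterates in $I_j$ lie in $U$. Cut $I_j$ into consecutive windows $I(n)$ and a remainder of length $O(\log m_j)=o(|I_j|)$. Add the inequalities, divide by $|I_j|$, and let $j\to\infty$ along a subsequence that realizes $\En$. Letting $\epsilon\downarrow0$ and $\ell\downarrow\ell(\Lambda,y)$ gives
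\[
\Delta_F(\mu)\le\frac{k\gamma}3+\frac{2\ell(\Lambda,y)^2\En}{3\gamma^2}\qquad\text{for every }\gamma>0 .
\]
As $\gamma^3$ tends to $4\ell(\Lambda,y)^2\En/k$, the right side tends to that of (\ref{ineq}).
\end{proof}

\subsection{Convergence in the slower timescale}

Suppose that $\kappa:=\limsup b(n)/a(n)^{3/2}$ is finite. Let $\mathcal S_\kappa(y)$ be the set of $\varphi^y$-invariant probability measures $\mu$ that are carried by some internally chain transitive set $\Lambda$ over which every dominated splitting satisfies
\[
\Delta_F(\mu)\le\Big(\tfrac12k^2\kappa^2\ell(\Lambda,y)^2\int|g(x,y)|^2\mu(dx)\Big)^{1/3}.
\]
Define
\[
G_\kappa(y)=\overline{co}\bigcup_{\mu\in\mathcal S_\kappa(y)}\int g(x,y)\,\mu(dx).
\]
If a globally attracting set $\lambda(y)$ exists, it carries all these measures, so $G_\kappa\subset G$. Let $\tilde y$ be the linear interpolation of the $y_n$ at the times $\sum_{i<n}b(i)$, extended as a constant to negative times.

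\begin{theorem}\label{slow}
Assume (A1)--(A4) and $\kappa<\infty$. Almost surely the shifts $\tilde y(s+\cdot)$, $s\ge0$, are relatively compact in $C(\R,\R^k)$, and every limit point as $s\to\infty$ is a Lipschitz solution of $\dot y\in G_\kappa(y)$.
\end{theorem}

\begin{proof}
The $v_n$ are bounded and $\sum b(n)M^2_{n+1}$ converges. This gives compactness and the Lipschitz property.

Fix a path on which Theorem~\ref{fast} holds, and let $y^\circ,u\in\R^k$. The function $\sigma(z)=\max_{v\in g(z)}\langle u,v\rangle$ is upper semicontinuous and locally bounded. Take a real number $c>\sup_{\mu\in\mathcal S_\kappa(y^\circ)}\int\sigma(x,y^\circ)\,\mu(dx)$, and put
\[
A(n,m)=\sum_{n\le i<m}a(i)(\sigma(z_i)-c).
\]
We claim that there are $\rho,C>0$ such that, for all large $n$ and all $m>n$,
\begin{equation}\label{claim}
\max_{n\le i<m}\|y_i-y^\circ\|\le\rho\ \Longrightarrow\ A(n,m)\le C\log m .
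\end{equation}

If not, there are windows $[n_j,m_j)$ with $n_j\to\infty$, on which $y_i\to y^\circ$ uniformly, and with $A(n_j,m_j)/\log m_j\to\infty$. Cover the range of $(z_n)$ by $N_j$ balls whose radii tend to $0$ so slowly that $A(n_j,m_j)/(N_j\log m_j)\to\infty$. Take a ball containing $z_{n_j}$, cut the window just after the last visit to this ball, and repeat with what remains. No ball is used twice, so there are at most $N_j$ pieces. Let $I_j$ be the piece with the largest sum. Then $|I_j|/\log m_j\to\infty$, the average of $\sigma$ over $I_j$ exceeds $c$, and the distance between the first and last iterates of $I_j$ tends to $0$.

Along a subsequence, the sets $\{z_i:i\in I_j\}$ have a Hausdorff limit $\Lambda\times\{y^\circ\}$, and $\nu_{I_j}\to\mu$. Read cyclically, these pieces are periodic pseudo-orbits with errors tending to $0$. Hence $\Lambda$ is invariant. Moving their points to nearest points of $\Lambda$ gives chains between any two points of $\Lambda$, so $\Lambda$ is internally chain transitive. Since $|g|$ is upper semicontinuous,
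\[
\limsup_j\En(I_j)/|I_j|\le\kappa^2\int|g(x,y^\circ)|^2\mu(dx).
\]
By Theorem~\ref{fast}, $\mu\in\mathcal S_\kappa(y^\circ)$. But upper semicontinuity of $\sigma$ gives $\int\sigma(x,y^\circ)\,\mu(dx)\ge c$. This contradiction proves (\ref{claim}).

The ratio $\varrho_i=b(i)/a(i)$ is decreasing and is $O(i^{-\alpha/2})$. On a window as in (\ref{claim}), summation by parts therefore gives
\[
\sum_{n\le i<m}b(i)(\langle u,v_i\rangle-c)\le C\Big(\varrho_n\log(n+1)+\sum_{i>n}\frac{\varrho_i}i\Big),
\]
and the right side tends to $0$ as $n\to\infty$.

Let $y(\cdot)$ be a limit point that is differentiable at $t$, and take $y^\circ=y(t)$. The last bound shows that $\langle u,y(t+s)-y(t)\rangle\le cs$ for small $s>0$. Thus, for every $u$,
\[
\langle u,\dot y(t)\rangle\le\sup_{\mu\in\mathcal S_\kappa(y(t))}\int\sigma(x,y(t))\,\mu(dx).
\]
The right side is the support function of $G_\kappa(y(t))$ at $u$, so $\dot y(t)\in G_\kappa(y(t))$.
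\end{proof}

\subsection{Tracking above the threshold}

In this subsection we assume (A1)--(A3), that $M^1$ and $M^2$ are bounded, and that
\begin{equation}\label{above}
\frac{b(n)}{a(n)^{3/2}\sqrt{\log n}}\to\infty .
\end{equation}

\begin{lemma}\label{stay}
Let $c,C>0$ and $K=2C/c$. Let $Y_n\ge0$ be adapted, with $Y_{n_0}=0$. Suppose that on $\{Y_n\le K\log n\}$,
\[
Y_{n+1}\le(1-ca(n))Y_n+Ca(n)+D_{n+1},
\]
where $\E[D_{n+1}|\F_n]=0$ and $D_{n+1}^2\le Ca(n)Y_n$. Then $Y_n\le K\log n$ for all $n\ge n_0$ with probability $1-O(1/n_0)$.
\end{lemma}

\begin{proof}
Put $s=c/C$ and $q=ca(n)/2$. For large $n$, on the stated event, Hoeffding's lemma and convexity give
\[
\E[e^{sY_{n+1}}|\F_n]\le e^{(1-q)sY_n+2q}\le(1-q)e^{sY_n}+qe^2 .
\]
Let $\tau$ be the first $n$ with $Y_n>K\log n$. By induction, $\E[e^{sY_n};\tau\ge n]\le e^2$. Hence $\PP(\tau=n)\le e^2n^{-2}$.
\end{proof}

Let $\iota$ be the matrix of the embedding $v\mapsto(0,v)$ of $\R^k$ in $\R^{d+k}$. Call a point $z$ \emph{controllable} if the ranges of $D\Phi_s(z)^{-1}\iota$, $s\ge0$, span $\R^{d+k}$. This holds if $\partial_yh(z)$ has rank $d$. At an equilibrium it is Kalman's rank condition for $(\partial_xh,\partial_yh)$, which can hold with $k=1$ for any $d$.

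\begin{theorem}\label{track}
Let $(z^*_n)$ be a bounded deterministic sequence whose accumulation points are controllable and which satisfies
\[
z^*_{n+1}=z^*_n+a(n)\hat h(z_n^*)+b(n)\iota v_n^*+O(a(n)^2).
\]
Suppose that for some $\rho>0$, the set $g(z)$ contains the closed ball of radius $\rho$ about $v_n^*$ whenever $\|z-z_n^*\|\le\rho$. Start (\ref{rec}) from $z^*_{n_0}$ at time $n_0$. Then there is an adapted selection for which, with probability $1-O(1/n_0)$,
\[
\|z_n-z_n^*\|=O\big(\sqrt{a(n)\log n}\big).
\]
\end{theorem}

\begin{proof}
The accumulation points of $(z_n^*)$ form a compact invariant set, so we may cut off $h$ outside a large ball. We use a weighted Gramian, a standard device in linear control \cite{IMK}:
\[
\mathcal G(z)=\int_0^\infty e^{-\beta s}D\Phi_s(z)^{-1}\iota\iota^TD\Phi_s(z)^{-T}\,ds .
\]
For large $\beta\ge3$ it is $C^1$. By controllability it is uniformly positive definite near the accumulation points. Its derivative along the flow is $\beta\mathcal G+D\hat h\,\mathcal G+\mathcal G\,D\hat h^T-\iota\iota^T$. Hence $P=\mathcal G^{-1}$ and its derivative $\dot P$ along the flow satisfy
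\[
\dot P+P\,D\hat h+D\hat h^TP=-\beta P+P\iota\iota^TP .
\]

Put $X_n=z_n-z_n^*$, $P_n=P(z_n^*)$, $V_n=X_n^TP_nX_n$ and $s_n=\iota^TP_nX_n$. While $\|X_n\|\le\rho$, select
\begin{equation}\label{relay}
v_n\in v_n^*-\rho\,\mathrm{Sgn}(s_n).
\end{equation}
Here $\mathrm{Sgn}(s)=\{s/\|s\|\}$ for $s\ne0$, and $\mathrm{Sgn}(0)$ is the closed unit ball.

Suppose that $V_n\le Ka(n)\log n$ for a fixed $K$. We have $X_{n+1}-X_n=O(a(n))$ and $P_{n+1}=P_n+a(n)\dot P(z_n^*)+o(a(n))$. Therefore
\[
V_{n+1}\le\big(1-(\beta-o(1))a(n)\big)V_n+a(n)\|s_n\|^2-2\rho b(n)\|s_n\|+Ca(n)^2+D'_{n+1},
\]
where $D'_{n+1}=2\langle P_nX_n,(a(n)M^1_{n+1},b(n)M^2_{n+1})\rangle$. For large $n$, the constant $C$ does not depend on $K$.

Since $\|s_n\|=O(\sqrt{a(n)\log n})$, condition (\ref{above}) gives $a(n)\|s_n\|^2\le2\rho b(n)\|s_n\|$ for large $n$. Also $a(n)/a(n+1)=1+o(a(n))$. So Lemma~\ref{stay} applies to $Y_n=V_n/a(n)$ with $c=1$.
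\end{proof}

For example, let $\mu$ be \emph{any} ergodic measure of $\varphi^y$ with compact support $\Lambda$. Suppose that the points of $\Lambda\times\{y\}$ are controllable and that $g$ contains a fixed ball about $0$ near them. Take a $\mu$-generic point $p$, and put $z_n^*=(\varphi^y_{t(n)}p,y)$ and $v_n^*=0$. Then, with probability close to one, $y_n\to y$ and $\nu_{[n_0,n)}\to\mu$. In this situation the noise rules out no ergodic measure.

\begin{theorem}\label{equal}
For every $k\ge1$ and $\lambda>0$, and all step sizes satisfying (A2) and (\ref{above}), there is a recursion satisfying (A1) and (A3) for which, with positive probability, (A4) holds and both sides of (\ref{ineq}) equal $k\lambda$.
\end{theorem}

\begin{proof}
Take $d=k$, $h(x,y)=\lambda x+y$ and $M^2=0$. Let the coordinates of $M^1$ be independent signs, so that $\ell=1$. Let $g$ be the closed unit ball. Put $w_n=\lambda x_n+y_n$, and let $v_n$ be the projection of $-2\lambda a(n)w_n/b(n)$ onto this ball. Start from $0$ at a large time $n_0$. While the projection is inactive,
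\[
w_{n+1}=(1-\lambda a(n))w_n+\lambda a(n)M^1_{n+1}.
\]
By (\ref{above}) and Lemma~\ref{stay} for $Y_n=\|w_n\|^2/a(n)$, with positive probability the projection is never active and $\|w_n\|^2=O(a(n)\log n)$. We work on this event.

The increments of $y_n+2\lambda x_n$ are $2\lambda a(n)M^1_{n+1}$. So $z_n$ converges to an equilibrium, whose defect for $F=\R^k$ is $k\lambda$.

Square the recursion for $w_i$, divide by $a(i)$, and sum over $I=[n,2n)$. The telescoping terms contribute $O(\log n)$. The martingale term is $o(|I|)$ by the strong law for martingales. Hence $2\lambda\sum_{i\in I}\|w_i\|^2\sim k\lambda^2|I|$. Since $\En(I)=4\lambda^2\sum_{i\in I}\|w_i\|^2$, we get $\En=2k\lambda^3$. The right side of (\ref{ineq}) is then $k\lambda$.
\end{proof}

\subsection{Main result}

We use two known facts about $C^2$ flows.
\begin{itemize}
\item[(F1)] On a hyperbolic basic set, $\Delta_{E^u}(\mu)\ge0$ for every invariant $\mu$. Equality is possible only if the set is an attractor, and then it holds for exactly one $\mu$, the SRB measure \cite{BR}.
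\item[(F2)] On a singular hyperbolic attractor, $\Delta_{E^{cu}}(\mu)\ge0$, with equality exactly for its unique SRB measure \cite{LY}; see also \cite[Section 6.1]{CWYZ}.
\end{itemize}
For a sink or an attracting cycle, the SRB measure means its only invariant measure. Let $\mathrm{SRB}(y)$ be the set of SRB measures of all these attractors of $\varphi^y$.

\begin{theorem}\label{main}
\begin{itemize}
\item[(a)] Assume (A1)--(A5) and $b(n)=o(a(n)^{3/2})$. For every adapted selection, almost surely every limit point of $\tilde y(s+\cdot)$ as $s\to\infty$ solves
\begin{equation}\label{srb}
\dot y\in\overline{co}\bigcup_{\mu\in\mathrm{SRB}(y)}\int g(x,y)\,\mu(dx).
\end{equation}
\item[(b)] There are mean fields and noise satisfying (A1), (A3) and (A5) with the following property. Take any step sizes satisfying (A2) and (\ref{above}), and start from $0$ at a sufficiently late time. Then for every adapted selection, with positive probability, $z_n$ converges and the limit of the slower iterate is not an equilibrium of (\ref{srb}).
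\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $\mu\in\mathcal S_0(y)$, with its set $\Lambda$. By (A5), $\Lambda$ lies in a basic set or a singular hyperbolic attractor. If that set is a sink or an attracting cycle, then $\mu\in\mathrm{SRB}(y)$. Otherwise its splitting, with $F=E^u$ or $F=E^{cu}$, restricts to a dominated splitting over $\Lambda$, so $\Delta_F(\mu)\le0$. By (F1) and (F2), again $\mu\in\mathrm{SRB}(y)$. Now apply Theorem~\ref{slow} with $\kappa=0$.

(b) Take $d=1$ and $h(x,y)=x-x^3+\frac14\sin y$. For each $y$ there are two hyperbolic sinks and one hyperbolic source, so (A5) holds. Let $M^1$ be independent signs and $M^2=0$. The origin is a controllable equilibrium. With $P$ from the proof of Theorem~\ref{track}, let $g(z)=-\mathrm{Sgn}(\iota^TP(0)z)$. Every selection then satisfies (\ref{relay}) with $z_n^*=0$, $v_n^*=0$ and $\rho=1$. That proof shows that $(x_n,y_n)\to(0,0)$ with positive probability.

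Add a second slower coordinate $y'$, with mean field $x^2-y'$ and no noise. It does not affect the other coordinates, and $y_n'\to0$ on the same event. At $y=0$ the SRB measures are $\delta_1$ and $\delta_{-1}$. So at $(y,y')=(0,0)$, every vector on the right side of (\ref{srb}) has second component $1$.
\end{proof}

\textit{Remark:} If $g$ is single-valued and each $\varphi^y$ has one attractor, then (\ref{srb}) is an ordinary differential equation, however large $\lambda(y)$ is.

\section{Application: the Lagrangian dual of a nonconvex quadratic program}

The dual problem treated in \cite{RB} has a convex Lagrangian. Theorem~\ref{slow} allows us to treat one whose faster dynamics has saddles.

Let $Q_0,\dots,Q_k$ be symmetric $d\times d$ matrices and put $q(x)=(x^TQ_ix)_{1\le i\le k}$. Let $\mathcal C\subset\R^k$ be nonempty, compact and convex, with support function $\sigma_{\mathcal C}$. We wish to minimize $x^TQ_0x$ subject to $\|x\|=1$ and $q(x)\in\mathcal C$. With $Q(y)=Q_0+\sum y_iQ_i$, the dual problem is to maximize the concave function
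\[
\Theta(y)=\lambda_{\min}(Q(y))-\sigma_{\mathcal C}(y).
\]
We run (\ref{rec}) with
\[
h(x,y)=(x^TQ(y)x)x-\|x\|^2Q(y)x+(1-\|x\|^2)x,\qquad g(x,y)=q(x)-\partial\sigma_{\mathcal C}(y).
\]
Here $\lambda(y)$ is the whole unit ball, and every unit eigenvector of $Q(y)$ carries an invariant measure. Neither $G$ nor the averages over all invariant measures single out the smallest eigenvalue.

\begin{theorem}
Assume (A2)--(A4) and $b(n)=o(a(n)^{3/2})$. Almost surely every accumulation point of $(y_n)$ maximizes $\Theta$.
\end{theorem}

\begin{proof}
Along $\varphi^y$ we have $\frac d{dt}\|x\|=(1-\|x\|^2)\|x\|$. On the unit sphere, $x^TQ(y)x$ is a strict Lyapunov function with finitely many critical values. So an internally chain transitive set is either $\{0\}$ or a set of unit eigenvectors for one eigenvalue $\vartheta$ \cite[Proposition 6.4]{Ben}. Such sets consist of equilibria, and their invariant measures have zero entropy.

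At $0$ we have $\partial_xh=\mathrm{Id}$, so the defect is positive. At a unit eigenvector,
\[
\partial_xh=\vartheta\,\mathrm{Id}-Q(y)-2xx^T .
\]
If $\vartheta>\lambda_{\min}(Q(y))$, let $F$ be the sum of the eigenspaces below $\vartheta$ and let $E=F^\perp$. This splitting is dominated, and the defect is again positive. Hence the measures in $\mathcal S_0(y)$ are carried by the unit minimizers of $x^TQ(y)x$. It follows that $G_0(y)$ lies in the superdifferential $\partial\Theta(y)$.

By Theorem~\ref{slow}, each accumulation point of $(y_n)$ lies on a bounded solution of $\dot y\in\partial\Theta(y)$ defined on all of $\R$. Along it, $\frac d{dt}\Theta(y(t))=\|\dot y(t)\|^2$ almost everywhere. Thus $\dot y(t_j)\to0$ for some $t_j\to-\infty$, and a limit point of $y(t_j)$ maximizes $\Theta$. Since $\Theta(y(t))$ is nondecreasing, it equals $\max\Theta$ for all $t$.
\end{proof}

\section{Conclusions}

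A set-valued slower mean field can hold the faster iterate in an unstable regime, and (\ref{ineq}) gives a sharp lower bound on the energy that this requires. As a result, the noise selects among the invariant measures when $b(n)=o(a(n)^{3/2})$, and it need not do so once $b(n)\gg a(n)^{3/2}\sqrt{\log n}$.

The results require a smooth single-valued faster mean field and nondegenerate faster noise, and they say nothing about unbounded paths. For $0<\kappa<\infty$ we have not shown that every solution of $\dot y\in G_\kappa(y)$ occurs. We have also not located the failure of (\ref{srb}) within the remaining factor $\sqrt{\log n}$.

\begin{thebibliography}{99}
\bibitem{AV} Z. Artstein and A. Vigodner. Singularly perturbed ordinary differential equations with dynamic limits. \emph{Proc. Roy. Soc. Edinburgh Sect. A} 126, 1996.
\bibitem{Ben} M. Bena\"im. Dynamics of stochastic approximation algorithms. \emph{S\'eminaire de Probabilit\'es XXXIII}, 1999.
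\bibitem{Bor97} V. S. Borkar. Stochastic approximation with two time scales. \emph{Systems Control Lett.} 29, 1997.
\bibitem{Bor25} V. S. Borkar. Stochastic approximation with two time scales: the general case. arXiv:2412.19872.
\bibitem{BR} R. Bowen and D. Ruelle. The ergodic theory of Axiom A flows. \emph{Invent. Math.} 29, 1975.
\bibitem{BMF} J. H. Braslavsky, R. H. Middleton and J. S. Freudenberg. Feedback stabilization over signal-to-noise ratio constrained channels. \emph{IEEE Trans. Automat. Control} 52, 2007.
\bibitem{CCE} E. Catsigeras, M. Cerminara and H. Enrich. The Pesin entropy formula for $C^1$ diffeomorphisms with dominated splitting. \emph{Ergodic Theory Dynam. Systems} 35, 2015.
\bibitem{CY} W. Cowieson and L.-S. Young. SRB measures as zero-noise limits. \emph{Ergodic Theory Dynam. Systems} 25, 2005.
\bibitem{CWYZ} S. Crovisier, X. Wang, D. Yang and J. Zhang. On physical measures of multi-singular hyperbolic vector fields. arXiv:2305.03910.
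\bibitem{Dun} T. E. Duncan. On the calculation of mutual information. \emph{SIAM J. Appl. Math.} 19, 1970.
\bibitem{HWWY} M. Hong, H.-T. Wai, Z. Wang and Z. Yang. A two-timescale framework for bilevel optimization: complexity analysis and application to actor-critic. arXiv:2007.05170.
\bibitem{IMK} M. Ikeda, H. Maeda and S. Kodama. Stabilization of linear systems. \emph{SIAM J. Control} 10, 1972.
\bibitem{Kif} Y. Kifer. Large deviations and adiabatic transitions for dynamical systems and Markov processes in fully coupled averaging. \emph{Mem. Amer. Math. Soc.} 201, 2009.
\bibitem{LY} R. Leplaideur and D. Yang. SRB measure for higher dimensional singular partially hyperbolic flows. arXiv:1505.01478.
\bibitem{OGY} E. Ott, C. Grebogi and J. A. Yorke. Controlling chaos. \emph{Phys. Rev. Lett.} 64, 1990.
\bibitem{Pem} R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Ann. Probab.} 18, 1990.
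\bibitem{PL} S. Perkins and D. S. Leslie. Asynchronous stochastic approximation with differential inclusions. \emph{Stochastic Systems} 2, 2012.
\bibitem{RB} A. Ramaswamy and S. Bhatnagar. Stochastic recursive inclusion in two timescales with an application to the Lagrangian dual problem. \emph{Stochastics} 88, 2016.
\bibitem{YB} V. G. Yaji and S. Bhatnagar. Stochastic recursive inclusions in two timescales with nonadditive iterate-dependent Markov noise. \emph{Math. Oper. Res.} 45, 2020.
\bibitem{You} L.-S. Young. Large deviations in dynamical systems. \emph{Trans. Amer. Math. Soc.} 318, 1990.
\end{thebibliography}

\end{document}
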